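\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Distribution Cuts under Decision-Dependent Ambiguity:\\ An Exact Convergence Criterion and Sharp Iteration Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

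\begin{document}
\maketitle

\begin{abstract}
The BiCS framework of Tian and Zeng solves distributionally robust optimization (DRO) problems by pooling the supports of worst-case distributions. Its convergence theorem assumes that the generated scenarios stay in a compact set, gives no iteration bound, and leaves decision-dependent ambiguity open. We address all three points. For moment bounds that depend on the decision, we characterize the models that finite scenario pools can solve. We show that BiCS with two auxiliary families of cuts terminates on all of them, without a tail condition or Slater's condition, whereas the unmodified method can fail. For semialgebraic models with a $q$-dimensional decision set, we prove an $O(\eps^{-q})$ iteration bound for Lipschitz constraints. For weakly convex constraints the exact exponent is $(q+1)/2$. A third family of cuts lowers it to $q/2$, and the pool size is then optimal up to logarithms. Convergence extends to decision-dependent moment functions and sample spaces under a partial Slater condition.
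\end{abstract}

\section{Introduction}

Decisions often change the uncertainty they are meant to withstand. A price shifts the mean of demand, and an investment in measurement shrinks a variance or a Wasserstein radius, possibly to zero. Distributionally robust optimization (DRO) captures such effects through ambiguity sets that depend on the decision. The resulting models are usually nonconvex. Over a continuous sample space, their dual multipliers can also be unbounded or fail to exist.

A primal method is attractive here because it needs no multipliers. The Bilevel Cutting Set (BiCS) framework of Tian and Zeng \cite{TZ} keeps a finite pool of scenarios and lets the master problem reassign their probabilities for each decision. Their main result \cite[Theorem~4]{TZ} proves finite termination for fixed ambiguity sets, provided that the scenarios produced during the run remain in a compact set. On an unbounded sample space this is a hypothesis about the run, not the data. The theorem gives no bound on the number of iterations, and convergence under decision dependence is posed as an open direction. This paper (i) determines when finite pools suffice and gives a version of BiCS that terminates in exactly those cases, and (ii) finds the exponents of its iteration complexity.

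Section~\ref{sec:review} reviews earlier work and lists our contributions. Section~\ref{sec:model} presents the algorithm and the convergence criterion. Section~\ref{sec:rates} proves upper and lower complexity bounds. Section~\ref{sec:ext} treats moving moment functions and sample spaces, and Section~\ref{sec:conclusion} concludes.

\section{Review of Related Research}\label{sec:review}

\subsection{Convergence of Cutting-Set Methods}

Adaptive discretization of semi-infinite programs goes back to Blankenship and Falk \cite{BF}. Mutapcic and Boyd \cite{MB} bound its iterations by $O(\eps^{-n})$ for $n$ variables and uniformly Lipschitz constraints, by showing that the iterates form a packing. Turan, J\"aschke and Kannan \cite{TJK} obtain the order $\eps^{-n/2}$ with generalized cuts that approximate a sufficiently regular lower-level solution map by affine maps. Packing bounds and lower bounds for related multistage methods appear in \cite{ZS}, and an integral potential is used in \cite{Lec}. Discretization can fail for noncompact index sets \cite{WG} and for decision-dependent ones \cite{Har}. In DRO, distribution cuts with fixed weights are studied in \cite{MP}, and primal methods with reoptimized weights in \cite{LZ,TZ}.

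\subsection{Decision-Dependent Ambiguity}

Luo and Mehrotra \cite{LM} dualize several decision-dependent ambiguity sets. For continuous supports, they prove finite termination of a cutting-surface method when both the index set and the domain of the reformulation, which includes the multipliers, are compact. Rahimian and Mehrotra \cite{RM} give a finitely convergent method for decision-dependent moment bounds on a finite sample space. We know of no termination criterion or iteration bound for general continuous supports that dispenses with bounded multipliers. The usual packing argument does not apply: a distribution admissible at one decision may be inadmissible at decisions arbitrarily close to it, and the worst-case expectation need not be Lipschitz.

\subsection{Contributions of This Study}

Our conceptual contribution is a necessary and sufficient condition. Finite pools solve all instances of a model exactly when the worst-case expectation is upper semicontinuous and one finite pool keeps every restricted ambiguity set nonempty (Theorem~\ref{thm:iff}). Our algorithm terminates under these two conditions (Theorem~\ref{thm:conv}). Theorem~\ref{thm:conv} also contains \cite[Theorem~4]{TZ}, and replaces its hypothesis on the run by conditions on the data for the unmodified method.

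Our methodological contribution consists of the auxiliary cuts and their complexity analysis, summarized in Table~\ref{tab}. None of these bounds assumes Slater's condition. The analysis uses the Yomdin--Gromov parametrization lemma \cite{Yom,Gro,PW}. The splitting cuts adapt two known devices, Macbeath regions \cite{Mac} and barycentric spanners \cite{AK}.

\begin{table}[h]
\centering\small
\caption{Bounds for semialgebraic models (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here $q$ is the dimension of the decision set, and $D$ is at most the number of moment constraints in a row.}\label{tab}
\begin{tabular}{llll}
\toprule
Constraints & Auxiliary cuts & Iterations and pool size & Lower bound (order)\\
\midrule
Lipschitz & face & $O(\eps^{-q})$ & $\eps^{-q}$ scenarios, any pool\\
Weakly convex & face & $O(\eps^{-(q+1)/2}\log^D\frac1\eps)$ & $\eps^{-(q+1)/2}$ iterations\\
Weakly convex & face, splitting & $O(\eps^{-q/2}\log^D\frac1\eps)$ & $\eps^{-q/2}$ scenarios, any pool\\
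\bottomrule
\end{tabular}
\end{table}

\section{Decision-Dependent DRO}\label{sec:model}

We study the problem
\begin{equation}\label{eq:dro}
\min_{x\in\X'}\ c^\top x\quad\text{s.t.}\quad
\Omega_m(x):=\sup_{\PP\in\cP_m(\gamma_m(x))}\E_\PP[f_m(a,x)]\le b_m,\qquad m\in[M].
\end{equation}
Here $\cP_m(y)$ is the set of finitely supported distributions on $\A_m$ with $\E_\PP[g_m(a)]\le y$, and $\X'$ is a compact subset of $\X\subseteq\R^n$. We call $\X$ and the data $(\A_m,f_m,g_m,\gamma_m)$ the \emph{model}, and $(\X',c,b)$ an \emph{instance}. Constant $\gamma_m$ gives the standard DRO of \cite{TZ}. Rows are analyzed separately, so we usually omit $m$. Every hypothesis is imposed on each row.

\begin{assumption}[Standing conditions]\label{as:basic}
The set $\X$ is compact, $\A$ is a closed subset of a Euclidean space, $f:\A\times\X\to\R$ and $\gamma:\X\to\R^T$ are continuous, $g:\A\to\R^T$ is Borel, and $\cP(\gamma(x))\ne\emptyset$ for all $x\in\X$.
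\end{assumption}

Finite supports lose nothing. By the Richter--Rogosinski theorem \cite[Lemma~3.1]{Sha}, the expectations of $T+1$ integrable functions under any distribution are matched by a distribution with at most $T+2$ atoms. For $S\subseteq\A$, with $\sup\emptyset=-\infty$, put
\[
F(\PP,x)=\E_\PP[f(a,x)],\qquad V(x,y;S)=\sup\{F(\PP,x):\PP\in\cP(y),\ \supp\PP\subseteq S\},
\]
and write $V(x,y)=V(x,y;\A)$ and $\phi(x,S)=V(x,\gamma(x);S)$. The master problem for finite pools $\hat A_m$ is
\begin{equation}\label{eq:mp}
\min_{x\in\X'}\ c^\top x\quad\text{s.t.}\quad\phi_m(x,\hat A_m)\le b_m,\qquad m\in[M].
\end{equation}
A point of $\X'$ is \emph{$\eps$-feasible} if $\Omega_m(x)\le b_m+\eps$ for all $m$. It is \emph{$\eps$-optimal} if, in addition, its cost does not exceed the value of \eqref{eq:dro}. Since \eqref{eq:mp} relaxes \eqref{eq:dro}, an $\eps$-feasible master optimum is $\eps$-optimal. We say that the pools \emph{settle} the instance if \eqref{eq:mp} is infeasible or has an $\eps$-feasible optimal solution.

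\subsection{Two Obstacles to Convergence}

BiCS alternates between solving \eqref{eq:mp} and adding the support of a nearly worst-case distribution. It can run forever even with exact oracles.

\begin{example}[Nontermination of BiCS]\label{ex:fail}
Minimize $2z-t$ over $x=(t,z)\in[0,\frac12]\times\{0,1\}$, with $b=\frac12$ and $\eps<\frac12$. In both models below $\Omega(x)=1+t-2z$. Thus the points with $z=1$ are feasible, and those with $z=0$ are not $\eps$-feasible.
\begin{itemize}
\item[(i)] \emph{A degenerating moment bound.} Let $\A=[0,1]^2$ and $f=a_1+a_2-2z$, impose $\E[a_1^2]\le t^2$, and start from the pool $\{(0,0)\}$. The unique worst-case distribution is $\delta_{(t,1)}$. After visits to $t_1,\dots,t_k>0$, we have $\phi((t,0),\hat A)\le2t^2/\min_jt_j^2$.
\item[(ii)] \emph{Escaping scenarios.} Let $\A=\{0,1\}\cup[2,\infty)$, impose $\E[a^2]\le1$, and start from $\{0\}$. Let $f=a-2z$ for $a\in\{0,1\}$ and $f=(1+t)a^2(1-|at-1|)_+-2z$ for $a\ge2$. For $t>0$, the unique worst-case distribution is $t^2\delta_{1/t}+(1-t^2)\delta_0$. After visits to $t_1,\dots,t_k>0$, we have $\phi((t,0),\hat A)\le2t/\min_jt_j$.
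\end{itemize}
In either case some $(t,0)$ with $t>0$ remains master-feasible. Every iterate therefore has $z=0$ and $t>0$, and BiCS never stops. Yet one extra scenario, $(0,1)$ in (i) and $1$ in (ii), settles the instance.
\end{example}

In (ii) the ambiguity set is fixed and each $f(\cdot,x)$ is bounded, so the regularity and light-tail assumptions of \cite{TZ} hold. The compact-support hypothesis of \cite[Theorem~4]{TZ} therefore cannot simply be deleted.

\subsection{The Anchored BiCS Algorithm}

\begin{definition}
\emph{Anchors} are vectors $v_1,\dots,v_J\in\R^T$, together with distributions $\QQ_j\in\cP(v_j)$, such that $\gamma(\X)\subseteq\Gamma:=\conv\{v_1,\dots,v_J\}$.
\end{definition}

Given anchors, let $\hat A^0\subseteq\A$ be a finite set containing all $\supp\QQ_j$. Let $\Delta$ be the probability simplex in $\R^J$, let $\Delta_I$ be its face indexed by $I\subseteq[J]$, and put $v(\lambda)=\sum_j\lambda_jv_j$. By adding one constant to $f$ and $b$, we assume in the proofs that $F(\QQ_j,x)\ge0$ for all $j$ and $x$. This does not affect the algorithm.

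We will repeatedly use the following \emph{mixing inequality}. Let $S\supseteq\hat A^0$ and $\lambda,\nu_s\in\Delta$, and let $\PP_s\in\cP(v(\nu_s))$ be finitely many distributions supported in $S$. Then
\begin{equation}\label{eq:mix}
w\ge0,\quad\sum_sw_s\nu_s\le\lambda\qquad\Longrightarrow\qquad V(x,v(\lambda);S)\ge\sum_sw_sF(\PP_s,x).
\end{equation}
Indeed, $\sum_sw_s\PP_s+\sum_j(\lambda-\sum_sw_s\nu_s)_j\QQ_j$ belongs to $\cP(v(\lambda))$. In particular, $V(\cdot,\cdot;S)\ge0$ on $\X\times\Gamma$, and $V(x,\cdot;S)$ is concave.

\begin{lemma}\label{lem:anchor}
\textup{(i)} Anchors exist if and only if some finite $S$ has $\phi(x,S)>-\infty$ for all $x\in\X$.
\textup{(ii)} For $S\supseteq\hat A^0$, the function $V(\cdot,\cdot;S)$ is lower semicontinuous on $\X\times\Gamma$. It is continuous if $S$ is finite.
\end{lemma}

\begin{proof}
(i) Given anchors, take $S=\hat A^0$. Given $S$, intersect the polyhedron $\conv g(S)+\R^T_+$ with a box containing $\gamma(\X)$, and take the vertices of the intersection.
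(ii) For finite $S$, the admissible weights form a nonempty polytope. By Hoffman's error bound \cite{Hof}, it is Lipschitz in $y\in\Gamma$ for the Hausdorff distance. The objective is jointly continuous in the weights and $x$, so its maximum is continuous. For general $S$, take the supremum over finite subsets containing $\hat A^0$.
\end{proof}

Thus a feasible master problem whose pool contains $\hat A^0$ attains its minimum. Algorithm~\ref{alg} adds two kinds of cuts to BiCS. \emph{Face cuts} query the faces that the moment vector may be approaching. \emph{Radius cuts} retain good distributions of small support radius. When $J=1$ and Step~4 is skipped, the algorithm is exactly BiCS.

\begin{algorithm}[h]
\small
\caption{Anchored BiCS}\label{alg}
\textbf{Step 0:} Fix $\eps>0$. For each row, set $\hat A=\hat A^0$, choose $R>0$ with $\|a\|\le R$ on $\hat A^0$, and put $\A^{(l)}=\{a\in\A:\|a\|\le2^lR\}$ for $l=0,1,\dots$

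\smallskip
\textbf{Step 1: Master problem.} If \eqref{eq:mp} is infeasible, report infeasibility. Otherwise let $x$ be optimal.

\smallskip
\textbf{Step 2: Subproblem.} For each row, find $\PP\in\cP(\gamma(x))$ with $F(\PP,x)\ge\Omega(x)-\eps/2$. The row is \emph{violated} if $F(\PP,x)>b+\eps/2$. If no row is violated, return $x$. Otherwise perform the steps below for each violated row, and go to Step~1.

\smallskip
\textbf{Step 3: Face cuts.} Write $\gamma(x)=v(\lambda)$ with $\lambda\in\Delta$ supported on affinely independent anchors. Label the positive weights so that $\lambda_1\ge\dots\ge\lambda_r>0$. For $i\in[r]$, put
\[
\Lambda_i=\lambda_1+\dots+\lambda_i,\qquad\mu^i=(\lambda_1,\dots,\lambda_i,0,\dots,0)/\Lambda_i,\qquad y^i=v(\mu^i).
\]
Set $\PP^r=\PP$. For $i<r$, find $\PP^i\in\cP(y^i)$ with $F(\PP^i,x)\ge V(x,y^i)-\eps/4$. Add the supports of $\PP^1,\dots,\PP^r$ to $\hat A$.

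\smallskip
\textbf{Step 4 (optional): Radius cuts.} For each $i\in[r]$ and each $l$ with $\supp\PP^i\not\subseteq\A^{(l)}$, add the support of an $\eps/4$-optimal distribution for $V(x,y^i;\A^{(l)})$.
\end{algorithm}

As in \cite{TZ}, we presume that Step~2 can be answered, that is, $\Omega$ is finite at the iterates. By \eqref{eq:mix}, $V(x,y^i)\le\Omega(x)/\Lambda_i$, so the remaining calls can be answered as well.

\subsection{Convergence Analysis}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:conv}
Suppose anchors are given. In each case below, Algorithm~\ref{alg} stops after finitely many iterations on every instance, with an $\eps$-optimal solution or a correct report of infeasibility.
\begin{itemize}
\item[\textup{(A)}] $\Omega$ is upper semicontinuous and Step~4 is used.
\item[\textup{(B)}] $\Omega$ is upper semicontinuous or $J=1$, and one of the following holds:
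\begin{itemize}
\item[\textup{(a)}] the generated scenarios stay in a bounded set;
\item[\textup{(b)}] the functions $F(\PP,\cdot)$, for $\PP\in\cP(y)$ and $y\in\Gamma$, are equicontinuous;
\item[\textup{(c)}] $\X$ is a finite union of polytopes, every $f(a,\cdot)$ is convex on each of them, and $V<\infty$ on $\X\times\Gamma$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Correctness upon termination holds because \eqref{eq:mp} is a relaxation and an unviolated row has $\Omega(x)\le b+\eps$. Suppose the run is infinite. Pass to a subsequence along which one row is violated, the ordered list of anchors in Step~3 is the same, $x_k\to\bar x$, and the weights converge to $\bar\lambda$. Put $\bar y=\gamma(\bar x)=v(\bar\lambda)$, and let $\hat A^\infty$ be the union of all pools of this row.

\smallskip\noindent\textbf{Part (i): An upper bound on the limiting face.}
Let $i$ be the number of positive entries of $\bar\lambda$. Write $\mu_k$ and $y_k$ for $\mu^i$ and $y^i$ at iteration $k$. The vectors $\mu_k$ converge to $\bar\lambda$ and have the same support as $\bar\lambda$. Hence there are $\theta_k\to1$ with $0\le\theta_k\mu_k\le\bar\lambda$, and \eqref{eq:mix} gives
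\[
V(x_k,\bar y;S)\ge\theta_kV(x_k,y_k;S)\qquad\text{for all }S\supseteq\hat A^0.
\]
Any finite $S$ between $\hat A^0$ and $\hat A^\infty$ is eventually contained in the pool. Then $\phi(x_k,S)\le b$, and Lemma~\ref{lem:anchor} gives $\phi(\bar x,S)\le b$. Thus $V(\bar x,\bar y;\hat A^\infty)\le b$. Consequently,
\begin{equation}\label{eq:limit}
\limsup_kV(x_k,y_k;S)\le b
\end{equation}
whenever $\hat A^0\subseteq S\subseteq\hat A^\infty$ and $V(\cdot,\bar y;S)$ is upper semicontinuous.

This semicontinuity holds for bounded $S$, because $f$ is uniformly continuous on compact sets. It holds for every $S$ under (b). It also holds under (c), because a finite convex function on a polytope is upper semicontinuous \cite{GKR}.

\smallskip\noindent\textbf{Part (ii): The contradiction.}
In case (A), fix $l$ and take $S=\hat A^\infty\cap\A^{(l)}$. At iteration $k$, either $\PP^i$ is supported in $\A^{(l)}$ or a radius cut is added for $(i,l)$. In both situations,
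\[
V(x_k,y_k;S)\ge\min\{V(x_k,y_k;\A^{(l)})-\eps/4,\ b+\eps/2\}.
\]
By \eqref{eq:limit} and lower semicontinuity, $V(\bar x,\bar y;\A^{(l)})\le b+\eps/4$. Every finite support lies in some $\A^{(l)}$, so $\Omega(\bar x)\le b+\eps/4$. But $\Omega(x_k)>b+\eps/2$, which contradicts upper semicontinuity.

In case (B), use the same argument with $S=\hat A^\infty$ and with $\A$ in place of $\A^{(l)}$. If $J=1$, then $i=r=1$ and $V(x_k,y_k;\hat A^\infty)>b+\eps/2$, which contradicts \eqref{eq:limit} directly.
\end{proof}

\begin{remark}
Case (B)(a) with $J=1$ is \cite[Theorem~4]{TZ}. Case (B)(c) with $J=1$ shows that unmodified BiCS terminates for convex constraints over bounded mixed-integer polyhedral sets as soon as $\Omega$ is finite.
\end{remark}

No other rule for generating pools can succeed on a larger class of models.

\begin{theorem}[Exact criterion]\label{thm:iff}
Let $M=1$ and let $\Omega$ be bounded on $\X$. The following are equivalent.
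\begin{itemize}
\item[\textup{(i)}] For every instance and every $\eps>0$, some finite pool settles the instance.
\item[\textup{(ii)}] Anchors exist and $\Omega$ is upper semicontinuous.
\item[\textup{(iii)}] Anchors exist and every run of Algorithm~\ref{alg} with Step~4 is finite.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:conv} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate. It remains to show that (i) fails when (ii) does.

Suppose there are no anchors. Take $\X'=\X$, $\eps=1$ and $b=\inf\Omega-2$. No point is $\eps$-feasible. By Lemma~\ref{lem:anchor}(i), every finite pool leaves a point with $\phi=-\infty$, so the master problem is feasible.

Suppose anchors exist but $\Omega$ is not upper semicontinuous. Choose $\eps>0$ and $x_k\to\bar x$ with $\Omega(x_k)>\Omega(\bar x)+2\eps$. Along a subsequence, a signed coordinate vector $c$ satisfies $c^\top x_k<c^\top\bar x$. Take $\X'=\{\bar x,x_1,x_2,\dots\}$ and $b=\Omega(\bar x)+\eps$, so that $\bar x$ is the only $\eps$-feasible point. For finite $S$,
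\[
\limsup_k\phi(x_k,S)\le\phi(\bar x,S\cup\hat A^0)<b.
\]
Hence the master problem is feasible and $\bar x$ is not optimal for it.
\end{proof}

Both conditions are easy to verify in common models.

\begin{proposition}\label{prop:verify}
\textup{(i)} Anchors exist if $\gamma$ is constant, or if the moment inequalities are strictly feasible at every $x$. They also exist for lifted Wasserstein balls around finitely many points of $\A$, with a radius and nominal probabilities that depend continuously on $x$ and may vanish.

\textup{(ii)} Suppose anchors exist and $g$ is continuous. Suppose that $\A$ is compact, or that $g_1$ is nonnegative and coercive with $\max_x|f(a,x)|+\sum_{t\ge2}|g_t(a)|=o(g_1(a))$ as $\|a\|\to\infty$. Then $\Omega$ is finite and upper semicontinuous, and condition \textup{(b)} holds.
\end{proposition}

\emph{Proof.} See Appendix~\ref{app:verify}.

\section{Iteration Complexity}\label{sec:rates}

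\begin{assumption}[Semialgebraic Lipschitz model]\label{as:sa}
The data $\X,\A,f,g,\gamma$ are semialgebraic, anchors are given, and $\Omega$ is finite and upper semicontinuous. For some $L$, every $F(\PP,\cdot)$ with $\PP\in\cP(y)$, $y\in\Gamma$, is $L$-Lipschitz on $\X$.
\end{assumption}

\begin{assumption}[Weak convexity]\label{as:wc}
The function $f$ extends to $\A\times\conv\X$ so that, for the same distributions, $F(\PP,\cdot)$ is $L$-Lipschitz and $F(\PP,\cdot)+\frac L2\|\cdot\|^2$ is convex.
\end{assumption}

For example, both assumptions hold for a semialgebraic model with anchors if $f,g_2,\dots,g_T$ are polynomials and $g_1=\|a\|^p$ for an integer $p$ exceeding their degrees in $a$. Put $q=\dim\X$ and $D=\max_m\dim\Gamma_m$. In a mixed-integer model, $q$ is at most the number of continuous variables. We assume $q\ge1$, since otherwise $\X$ is finite and no iterate repeats.

The best rate uses one more step. Put $\xi=\eps/32$ and $U(x,\nu)=V(x,v(\nu))$.

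\medskip\noindent\textbf{Step 5 (optional): Splitting cuts.} For $2\le i\le r$, let $\mu=\mu^i$ have support $I$, and set
\[
\mathcal K=\{d:\ \mu\pm d\in\Delta_I,\quad U(x,\mu+d)+U(x,\mu-d)\ge2U(x,\mu)-\xi\}.
\]
Choose $d_1,\dots,d_{i-1}\in\mathcal K$ such that each element of $\mathcal K$ equals $\sum_st_sd_s$ with all $|t_s|\le2$. For each $s$ and each sign, add the support of a $\xi$-optimal distribution for $U(x,\mu\pm d_s)$.

\medskip
This step is well defined. The nonnegative concave function $U(x,\cdot)$ is finite at the relative interior point $\mu$, so it is finite on $\Delta_I$ and continuous at $\mu$. Thus $\mathcal K$ is bounded and spans a space of dimension $i-1$. By Cramer's rule, any tuple whose determinant in that space is at least half the supremum in absolute value will do. Such a tuple is an approximate barycentric spanner \cite{AK}. Step~5 adds at most $D(D+1)$ distributions per row.

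\begin{theorem}[Iteration bounds]\label{thm:upper}
Let Assumption~\ref{as:sa} hold and let $\eps\le\frac12$. Let $N$ be the number of iterations of Algorithm~\ref{alg}.
\begin{itemize}
\item[\textup{(i)}] $N\le C\eps^{-q}$.
\item[\textup{(ii)}] If Assumption~\ref{as:wc} holds and all calls in Steps~2 and~3 are $\xi$-accurate, then $N\le C\eps^{-(q+1)/2}\log^D(1/\eps)$.
\item[\textup{(iii)}] If, in addition, Step~5 is used, then $N\le C\eps^{-q/2}\log^D(1/\eps)$.
\end{itemize}
The constant $C$ depends only on the model and the anchors. Step~4 is not needed.
\end{theorem}

Each returned distribution can be reduced to $T+2$ atoms, so without Step~4 the same bounds hold for the number of added scenarios. For a fixed ambiguity set we take $J=1$. Then $D=0$, Step~5 is empty, and (iii) gives $O(\eps^{-q/2})$ for unmodified BiCS.

It suffices to count the iterations at which one given row is violated. For such a row, $0\le b\le B:=\max_\X\Omega$. Below, $C$ denotes constants depending only on the model and anchors, whose values may change between occurrences. Besides quantifier elimination and semialgebraic choice \cite{vdD}, we use the following form of the Yomdin--Gromov lemma.

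\begin{theorem}[{Adapted from \cite{Yom,Gro} and \cite[Section~5]{PW}}]\label{thm:YG}
Let $(Z_\sigma)$ be a semialgebraic family of uniformly bounded sets of dimension at most $q$. There is $C$ such that each nonempty $Z_\sigma$ is the union of the images of at most $C$ twice continuously differentiable maps on $(0,1)^q$, whose partial derivatives of order at most two are bounded by $C$.
\end{theorem}

We also need a H\"older estimate. Let
\[
\omega(s)=\sup\{\Omega(x)-V(x,y):x\in\X,\ y\in\Gamma,\ \|y-\gamma(x)\|\le s\}\in[0,B].
\]
Compactness, upper semicontinuity of $\Omega$ and lower semicontinuity of $V$ give $\omega(s)\to0$ as $s\downarrow0$. The function $\omega$ is semialgebraic, because $T+2$ atoms suffice in the definition of $V$. Its Puiseux expansion at zero therefore gives a rational $\alpha\in(0,1]$ with
\begin{equation}\label{eq:holder}
V(x,y)\ge\Omega(x)-C\|y-\gamma(x)\|^\alpha\qquad\text{on }\X\times\Gamma.
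\end{equation}
The exponent $\alpha$ may be very small, but it will enter only the constants.

\subsection{Lipschitz Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:upper}\textup{(i)}]
Consider two violating iterates with the same ordered list of anchors. Let the earlier one be $x$, with weights $\lambda$ and distributions $\PP^i$. Let the later one be $x'$, with weights $\lambda'$. Set $\lambda_{r+1}=0$. Since $\|y^i-\gamma(x)\|\le C\lambda_{i+1}$, inequality \eqref{eq:holder} gives
\[
F(\PP^i,x)\ge b+\eps/4-C\lambda_{i+1}^\alpha,\qquad i\in[r].
\]
Define $\rho_0=1$, $\rho_i=\min\{\rho_{i-1},\lambda_i'/\lambda_i\}$ for $i\in[r]$, and $\rho_{r+1}=0$. Put $w_i=(\rho_i-\rho_{i+1})\Lambda_i\ge0$. The $l$th entry of $\sum_iw_i\mu^i$ is $\rho_l\lambda_l\le\lambda'_l$.

Let $e=\sum_{l\le r}(1-\lambda'_l/\lambda_l)_+\lambda_l^\alpha$. We have $\rho_{i-1}-\rho_i\le(1-\lambda_i'/\lambda_i)_+$ for $i\in[r]$, and the $\lambda_i$ are nonincreasing. Hence
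\[
0\le1-\sum_iw_i=\sum_l(1-\rho_l)\lambda_l\le r\sum_i(\rho_{i-1}-\rho_i)\lambda_i\le re,
\qquad\sum_iw_i\lambda_{i+1}^\alpha\le e.
\]
Master feasibility of $x'$ and \eqref{eq:mix} now yield
\[
b\ge\sum_iw_iF(\PP^i,x')\ge(b+\eps/4)(1-re)-Ce-L\|x-x'\|.
\]
Since $1-t\le(1-t^\alpha)/\alpha$ on $[0,1]$, we have $e\le\alpha^{-1}\sum_l|\lambda_l^\alpha-(\lambda'_l)^\alpha|$. The points $(x,\lambda_1^\alpha,\dots,\lambda_r^\alpha)$ are therefore $\eps/C$-separated.

Barycentric coordinates are unique, so these points lie on the graph of a fixed bounded semialgebraic map over a subset of $\X$. By Theorem~\ref{thm:YG}, this graph is covered by finitely many Lipschitz images of $(0,1)^q$. It thus contains at most $C\eps^{-q}$ such points. Summing over the finitely many ordered lists proves the bound.
\end{proof}

\subsection{Weakly Convex Constraints}

Here we group the iterates by the orders of magnitude of their weights. Within a group the multipliers become bounded after rescaling, and a smooth parametrization permits second-order estimates. Part~(ii) also needs a one-sided packing lemma.

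\begin{lemma}\label{lem:pack}
Let $0<\eta\le1$, and let $p_k,h_k\in\R^q$, $k\in[N]$, have norms at most $R$. If
\[
\|p_k-p_j\|^2+2h_k^\top(p_k-p_j)\ge\eta\qquad\text{for all }j<k,
\]
then $N\le C_{q,R}\,\eta^{-(q+1)/2}$.
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:pack}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}\textup{(ii)} and \textup{(iii)}]
\textbf{Part 1: Discarding small weights.}
Put $s_0=c_0\eps^{1/\alpha}$, where $c_0>0$ is a small constant. At a violating iterate $x$, let $i\ge1$ be the number of weights exceeding $s_0$. Put $\mu=\mu^i$ and $\Lambda=\Lambda_i\ge1-Ds_0\ge\frac12$. Let $\hat A$ be the pool at the start of the iteration. For small $c_0$, inequalities \eqref{eq:holder} and \eqref{eq:mix} give
\[
U(x,\mu)\ge\Omega(x)-\xi>b+15\xi,\qquad V(x,v(\mu);\hat A)\le b/\Lambda\le b+\xi.
\]
Therefore
\begin{equation}\label{eq:gap}
V(x,v(\mu);\hat A)<U(x,\mu)-14\xi.
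\end{equation}
Assign to the iterate a \emph{class} $(I',I,\sigma)$, where $I'=\supp\lambda$, $I=\supp\mu$, and $\sigma\in(0,1]^I$ is the vector of powers of two with $\sigma/2<\mu\le\sigma$. There are at most $C\log^D(1/\eps)$ classes, because $|I|\le D+1$, all entries of $\mu$ on $I$ exceed $s_0$, and one is at least $1/(D+1)$.

\smallskip\noindent\textbf{Part 2: Charts.}
Fix $I'$ and $I$. Consider the points $x\in\X$ for which $\gamma(x)$ has positive barycentric coordinates on $I'$, with total weight at least $\frac12$ on $I$. Let $\mu(x)$ be their normalized restriction to $I$. By concavity, there is $\beta(x)\in\R^I$ with
\begin{equation}\label{eq:beta}
\beta(x)^\top\nu\ge U(x,\nu)\quad\text{for all }\nu\in\Delta_I,\qquad\beta(x)^\top\mu(x)=U(x,\mu(x))\le2B.
\end{equation}
Choose $\beta$ semialgebraically. Testing the vertices of $\Delta_I$ shows that $\beta(x)\ge0$. Thus the sets
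\[
Z_\sigma=\bigl\{\bigl(x,\ (\mu_l(x)/\sigma_l)_{l\in I},\ (\sigma_l\beta_l(x))_{l\in I}\bigr):\ \sigma/2\le\mu(x)\le\sigma\bigr\},\qquad\sigma\in(0,1]^I,
\]
lie in $\X\times[\frac12,1]^I\times[0,4B]^I$. They form a semialgebraic family of dimension at most $q$.

Apply Theorem~\ref{thm:YG}. Extend each map continuously to $[0,1]^q$, and compose it with $p\mapsto(\sin^2p_1,\dots,\sin^2p_q)$. We obtain at most $C$ \emph{charts}, each defined on all of $\R^q$. Write their values as $x(p),\mu(p),\beta(p)$ after undoing the scaling. The functions $x(p)$, $\mu_l(p)/\sigma_l$ and $\sigma_l\beta_l(p)$ are bounded and have bounded Lipschitz derivatives, uniformly in $\sigma$.

Call $p$ \emph{regular} if its image lies in $Z_\sigma$. Regular points are dense, and the regular points in $[0,\pi/2]^q$ of the charts cover $Z_\sigma$. It remains to count the iterates assigned to one chart of one class. List them chronologically as $x_1,x_2,\dots$, with regular parameters $p_k\in[0,\pi/2]^q$, and put $\mu_k=\mu(p_k)$ and $\beta_k=\beta(p_k)$.

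\smallskip\noindent\textbf{Part 3: Quadratic growth of the gap.}
Let $\nu\in\Delta_I$ satisfy $\nu\le2\sigma$, let $\PP\in\cP(v(\nu))$, and put
\[
G(p)=\beta(p)^\top\nu-F(\PP,x(p)).
\]
By \eqref{eq:beta} and density, $G\ge0$ on $\R^q$. The first term has a $C$-Lipschitz gradient. The points $x(p\pm h)$ are within $C\|h\|$ of each other, and their midpoint is within $C\|h\|^2$ of $x(p)$. Assumption~\ref{as:wc} therefore gives
\[
F(\PP,x(p+h))+F(\PP,x(p-h))\ge2F(\PP,x(p))-C\|h\|^2.
\]
For a constant $K$ independent of $\sigma,\nu$ and $\PP$, we conclude that
\begin{equation}\label{eq:growth}
G(p+h)\le G(p+h)+G(p-h)\le2G(p)+K\|h\|^2.
\end{equation}

\smallskip\noindent\textbf{Part 4: Face cuts alone.}
Let $\PP_j$ be the distribution stored for $\mu_j$ in Step~3. Its gap at $p_j$ is at most $\xi$, so \eqref{eq:growth} gives
\[
\beta_k^\top\mu_j-F(\PP_j,x_k)\le2\xi+K\|p_k-p_j\|^2.
\]
Fix $k$. By \eqref{eq:mix} and \eqref{eq:gap},
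\[
\max\Bigl\{\sum_{j<k}w_jF(\PP_j,x_k):\ w\ge0,\ \sum_{j<k}w_j\mu_j\le\mu_k\Bigr\}\le\beta_k^\top\mu_k-14\xi.
\]
Linear programming duality yields $\theta\in\R^I_+$ with $\theta^\top\mu_j\ge F(\PP_j,x_k)$ for $j<k$ and $\theta^\top\mu_k\le\beta_k^\top\mu_k-14\xi$. In particular, $\sigma_l\theta_l\le4B$. Hence $u(p)=(\beta_k-\theta)^\top\mu(p)$ has a uniformly bounded and uniformly Lipschitz gradient. Moreover,
\[
u(p_k)\ge14\xi,\qquad u(p_j)\le2\xi+K\|p_k-p_j\|^2\quad(j<k).
\]
Expanding $u$ at $p_k$ gives, for a fixed constant $K'\ge1$,
\[
K'\|p_k-p_j\|^2+\nabla u(p_k)^\top(p_k-p_j)\ge12\xi\qquad(j<k).
\]
Lemma~\ref{lem:pack}, with $h_k=\nabla u(p_k)/(2K')$ and $\eta=12\xi/K'$, bounds the iterates in the chart by $C\eps^{-(q+1)/2}$. Summing over charts and classes proves (ii).

\smallskip\noindent\textbf{Part 5: Splitting cuts.}
Let $j<k$ and $h=p_k-p_j$. Suppose that $\|h\|^2\le c_1\xi$ for a sufficiently small constant $c_1$. We derive a contradiction. First, for every $p$,
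\begin{equation}\label{eq:flat}
U(x_j,\mu(p))\ge\beta_j^\top\mu(p)-K\|p-p_j\|^2.
\end{equation}
For regular $p$, this follows from \eqref{eq:growth} with $\nu=\mu(p)$ and distributions whose gap at $p$ tends to zero. It extends to all $p$ because $U(x_j,\cdot)$ is continuous on the relative interior of $\Delta_I$.

Put $\kappa=2(D+1)$ and $\nu^\pm=\mu_j\pm\kappa(\mu_k-\mu_j)$. Taylor's formula gives
\[
|\nu_l^\pm-\mu_l(p_j\pm\kappa h)|\le C\|h\|^2\sigma_l,\qquad l\in I.
\]
Since $\mu(p)\ge\sigma/2$, we have $\nu^\pm\ge(1-C\|h\|^2)\mu(p_j\pm\kappa h)\ge0$, so $\nu^\pm\in\Delta_I$. Using \eqref{eq:mix}, \eqref{eq:flat} and $\beta_j^\top\sigma\le C$, we obtain
\[
U(x_j,\nu^\pm)\ge\beta_j^\top\nu^\pm-C\|h\|^2.
\]
Adding these two inequalities shows that $\kappa(\mu_k-\mu_j)$ lies in the set $\mathcal K$ built at $(x_j,\mu_j)$. Hence $\mu_k$ is a convex combination of $\mu_j$ and the vectors $\mu_j\pm d_s$. This is also true when $|I|=1$, since then $\mu_k=\mu_j$.

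Each of these vectors $\nu$ satisfies $\nu\le2\mu_j\le2\sigma$. It also satisfies $\beta_j^\top\nu-U(x_j,\nu)\le\xi$, because the two differences for $\mu_j\pm d_s$ are nonnegative and sum to at most $\xi$. The distribution stored for $\nu$ thus has gap at most $2\xi$ at $p_j$. By \eqref{eq:growth}, its gap at $p_k$ is at most $5\xi$. Mixing these distributions gives
\[
V(x_k,v(\mu_k);\hat A)\ge\beta_k^\top\mu_k-5\xi=U(x_k,\mu_k)-5\xi,
\]
contrary to \eqref{eq:gap}. The parameters $p_k$ are therefore $\sqrt{c_1\xi}$-separated, and each chart contains at most $C\eps^{-q/2}$ of them. This proves (iii).
\end{proof}

\subsection{Sharpness of the Exponents}

Parts (i) and (ii) of the next theorem are standard covering arguments, similar to those in \cite{ZS}. Part (iii) shows that decision dependence costs an extra factor $\eps^{-1/2}$ when splitting cuts are omitted.

\begin{theorem}[Lower bounds]\label{thm:lower}
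For each $q\ge1$, there are models with $\dim\X=q$ satisfying Assumption~\ref{as:sa}, and feasible instances for all small $\eps$, with the following properties.
\begin{itemize}
\item[\textup{(i)}] In the first model, every settling pool has at least $(2\eps)^{-q}$ scenarios.
\item[\textup{(ii)}] In the second model, $f$ is affine in $x$, Assumption~\ref{as:wc} holds, and every settling pool has at least $(2\eps)^{-q/2}$ scenarios.
\item[\textup{(iii)}] In the second model, Algorithm~\ref{alg} with exact oracles and without Step~5 takes at least $c_q\eps^{-(q+1)/2}$ iterations, with $c_q>0$, however ties are broken.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathbb B$ be the closed unit ball of $\R^q$, and let $\A$ be a simplex containing $2\mathbb B$. Take
\[
\X'=\X=\{(u,t,z):u\in\mathbb B,\ t=\|u\|^2,\ z\in\{0,1\}\},
\]
with objective $t+2z$ and $b=-2\eps$. The first model has $f=-\|a-u\|-z$ and no moment restriction. The second has $f=2a^\top u-t-\|a\|^2-z$, which equals $-\|a-u\|^2-z$ on $\X$, and the restriction $\E[a]=u$. Its anchors come from the point masses at the vertices of $\A$, and these vertices form the initial pool.

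In both models $\Omega=-z$. The points with $z=1$ are feasible, while those with $z=0$ are cheaper and not $\eps$-feasible. A settling pool must therefore give $\phi>-2\eps$ at every point with $z=0$. Balls around its scenarios must then cover $\mathbb B$, with radius $2\eps$ in the first model and $\sqrt{2\eps}$ in the second. Comparing volumes proves (i) and (ii). The bound in (ii) also holds if the moment restriction is removed.

For (iii), let $u_1,\dots,u_N$ be the iterates with $z=0$. Then $u_1=0$, and $r_k=\|u_k\|$ is nondecreasing. Put $r_{N+1}=1$. Step~2 returns $\delta_{u_k}$. Face cuts add only boundary points of $\A$, which are at distance at least one from $\mathbb B$. Step~4 adds nothing.

After iteration $k$, every point with $z=0$ and $\|u\|<r_{k+1}$ is cut off. Such a $u$ is the mean of a distribution on the pool with $\E\|a-u\|^2<2\eps$, and this distribution has mass less than $2\eps$ on the boundary of $\A$. With $\eta=2\eps\operatorname{diam}\A$, it follows that
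\[
r_{k+1}\mathbb B\subseteq\conv\{u_1,\dots,u_k\}+\eta\mathbb B.
\]
Hence $r_{k+1}\le r_k+\eta$. Also, for each unit vector $e$, some $j\le k$ has $e^\top u_j\ge r_k-\eta$. This iterate satisfies $r_k-\eta\le\|u_j\|\le r_k$ and $\|u_j-r_ke\|^2\le2\eta$. So the sphere of radius $r_k$ is covered by balls of radius $\sqrt{2\eta}$ around iterates with norms in $[r_k-\eta,r_k]$. If $r_k\ge\frac12$, this shell contains at least $\eta^{-(q-1)/2}/C$ iterates. The radii climb to at least $1-\eta$ in steps of at most $\eta$, so there are at least $1/(C\eta)$ disjoint such shells.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Decision-Dependent Moment Functions}

Suppose the ambiguity set is further restricted by $\E_\PP[\psi_t(a,x)]\le0$ for finitely many continuous functions $\psi_t$. Denote the resulting full and restricted values by $\Omega^\psi$ and $\phi^\psi$. The classical exact penalty reduces this model to the previous one. For $\pi\ge0$, put
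\[
F^\pi(\PP,x)=F(\PP,x)-\pi\max_t\bigl(\E_\PP[\psi_t(a,x)]\bigr)_+.
\]

\begin{corollary}\label{cor:ext}
Suppose anchors exist for $(g,\gamma)$ and $\Omega^\psi$ is finite and upper semicontinuous. Suppose that for each $x$ some $\PP\in\cP(\gamma(x))$ satisfies all $\psi$-constraints strictly. For a suitable finite initial pool and $\pi$, Algorithm~\ref{alg} with Step~4 and with $F^\pi$ in place of $F$ terminates and solves the extended problem to tolerance $\eps$. If $\A$ is compact, Step~4 may be omitted. If $\gamma$ is also constant, unmodified BiCS started from this pool terminates.
\end{corollary}

\begin{proof}
For finite $S\supseteq\hat A^0$, the best margin $\max_\PP\min_t\E_\PP[-\psi_t]$ over distributions in $\cP(\gamma(x))$ supported in $S$ is continuous in $x$, as in Lemma~\ref{lem:anchor}. By compactness of $\X$, we can enlarge $\hat A^0$ and find $s>0$ so that each $x$ has a distribution $\QQ_x\in\cP(\gamma(x))$ on $\hat A^0$ with margin at least $s$. Take
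\[
\pi=\Bigl(\max_\X\Omega^\psi-\min_{\hat A^0\times\X}f\Bigr)\Big/s.
\]
Let $S\supseteq\hat A^0$ be arbitrary, let $\PP\in\cP(\gamma(x))$ be supported in $S$, and put $\eta=\max_t(\E_\PP[\psi_t])_+$. The mixture $(s\PP+\eta\QQ_x)/(s+\eta)$ satisfies all constraints. Hence
\[
F(\PP,x)\le\phi^\psi(x,S)+\frac\eta s\bigl(\phi^\psi(x,S)-F(\QQ_x,x)\bigr)\le\phi^\psi(x,S)+\pi\eta.
\]
Thus the supremum of $F^\pi$ over such $\PP$ equals $\phi^\psi(x,S)$. The penalized and extended models therefore have the same master problems and worst-case values.

The function $F^\pi$ is a minimum of finitely many expectations of continuous functions. It is concave in $\PP$, so \eqref{eq:mix} holds after normalization. It is jointly continuous in the weights and $x$ on a finite support, and equicontinuous in $x$ over distributions on a bounded set. These are the only properties of $F$ used in Lemma~\ref{lem:anchor} and in cases (A) and (B)(a) of Theorem~\ref{thm:conv}. Finally, for constant $\gamma$ take $J=1$. An $\eps/2$-optimal distribution for $\Omega^\psi(x)$ is then a valid answer in Step~2, so every run of BiCS is a run of the penalized algorithm.
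\end{proof}

\subsection{Decision-Dependent Sample Spaces}

Suppose the sample space at $x$ is $\tau(\A,x)$ for a continuous map $\tau$. Examples include boxes and ellipsoids whose centers and shapes vary continuously. In the spirit of parametric scenarios in robust optimization \cite{ZW}, we store $a\in\A$ and let the master problem use $\tau(a,x)$. The finitely supported distributions on $\tau(\A,x)$ are exactly the images of those on $\A$. Composing the continuous cost and moment functions with $\tau$ therefore gives an equivalent model on the fixed space $\A$. Corollary~\ref{cor:ext} applies whenever this model meets its hypotheses, with the moment functions that acquire a dependence on $x$ treated as $\psi$-constraints.

\section{Conclusion}\label{sec:conclusion}

For DRO with decision-dependent moment bounds, finite pools suffice exactly when anchors exist and the worst-case expectation is upper semicontinuous. BiCS with face and radius cuts terminates on all such models. For semialgebraic data, the failure of Slater's condition does not change the complexity exponents. They are $q$ for Lipschitz constraints and $(q+1)/2$ for weakly convex constraints, and splitting cuts reduce the latter to the optimal $q/2$.

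These bounds count master problems and scenarios. They do not measure the cost of solving the global subproblems or of computing spanners, and their constants depend on the model. We have not determined whether the logarithmic factors are necessary. For moving moment functions and sample spaces our conditions are only sufficient, and an exact criterion remains open.

\appendix
\section{Supplementary Proofs}

\subsection{Proof of Proposition~\ref{prop:verify}: Verifiable Conditions}\label{app:verify}

\begin{proof}
(i) For constant $\gamma$, take $J=1$. In the other cases we apply Lemma~\ref{lem:anchor}(i). A distribution that is strictly feasible at $x$ is feasible near $x$, so finitely many of them serve all of $\X$. A Wasserstein ball around $\hat a_1,\dots,\hat a_H$ lifts to $\A\times[H]$, with constraints on the marginal of the index and on the expected transport cost. The set $\{(\hat a_i,i):i\in[H]\}$ supports every nominal distribution at zero cost.

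(ii) In the coercive case, $\E_\PP[g_1]$ is bounded uniformly over $\PP\in\cP(y)$, $y\in\Gamma$. The function $f/(1+g_1)$ is continuous on $\A\times\X$ and vanishes at infinity, so it is bounded and uniformly continuous. This gives finiteness of $\Omega$ and condition (b).

Let $x_k\to x$, and choose $\PP_k\in\cP(\gamma(x_k))$ with $F(\PP_k,x_k)\ge\Omega(x_k)-1/k$. Markov's inequality makes this sequence tight. Pass to a subsequence that realizes $\limsup_k\Omega(x_k)$ and converges weakly to a distribution $\PP$ on $\A$. The Portmanteau theorem gives $\E_\PP[g_1]\le\gamma_1(x)$. The functions $f(\cdot,x)$ and $g_t$, $t\ge2$, are continuous and $o(g_1)$. They are thus uniformly integrable, and their expectations converge. By (b) and the Richter--Rogosinski theorem,
\[
\Omega(x)\ge\E_\PP[f(a,x)]\ge\limsup_k\Omega(x_k).
\]
For compact $\A$, the same argument applies with all functions bounded.
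\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack}: One-Sided Packing}\label{app:pack}

\begin{proof}
Put $\varrho_k(y)=\min_{j\le k}\|y-p_j\|$ and $\ell_k=\|h_k\|+\sqrt\eta$. For $k\ge2$, consider the tube
\[
W_k=\{p_k+th_k+e:\ \tfrac14\le t\le\tfrac12,\ \|e\|\le\sqrt\eta/4\}.
\]
It lies in the ball of radius $2R+1$ around the origin. It contains a ball of radius $\sqrt\eta/4$ and a cylinder of that radius and length $\|h_k\|/4$, so its volume is at least $\ell_k\eta^{(q-1)/2}/C_q$. For $y\in W_k$, $j<k$ and $d=p_k-p_j$,
\[
\|y-p_j\|^2-\|y-p_k\|^2=t(\|d\|^2+2h_k^\top d)+(1-t)\|d\|^2+2e^\top d\ge\frac\eta4-2\|e\|^2\ge\frac\eta8.
\]
Since $\|y-p_k\|\le\ell_k$, on $W_k$ we have
\[
\varrho_{k-1}-\varrho_k\ge\sqrt{\ell_k^2+\eta/8}-\ell_k\ge\frac{\eta}{24\ell_k}.
\]
Elsewhere $\varrho_{k-1}\ge\varrho_k$. The integral of $\varrho_k$ over the ball of radius $2R+1$ therefore decreases by at least $\eta^{(q+1)/2}/(24C_q)$ at each step. It is nonnegative and is initially bounded in terms of $q$ and $R$, which proves the lemma.
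\end{proof}

\end{document}
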